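\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,hyperref,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The exact margin for robust stabilization of a scalar hyperbolic PDE-ODE cascade via static gain kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how large the Markov jumps of a transport speed can be if one mode-independent feedback is to stabilize a hyperbolic PDE-ODE cascade in mean square. The plant is a scalar ODE with growth rate $a>0$, driven through a transport equation of unit length whose speed jumps in $[\Lambda_0e^{-\delta},\Lambda_0e^{\delta}]$. The feedback is linear and static, with arbitrary gain kernels, so backstepping kernels and their neural operator approximations are covered. We prove that one such feedback works for every Markov chain in this range if and only if
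\[
\sinh(\delta)\,\sinh(a/\Lambda_0)<1 .
\]
Below the threshold, an explicit hyperbolic cosine kernel gives stability under arbitrary switching and small kernel errors. At or above it, no kernel stabilizes both extreme constant speeds. The same threshold governs jumps of the growth rate at constant speed. As $a/\Lambda_0\to\infty$, the best backstepping design reaches half of the optimal speed margin. For a stabilizable single-input ODE of any dimension with spectral abscissa $a>0$, the optimal speed margin is $e^{-a/\Lambda_0}$ up to powers of $\Lambda_0$ as $\Lambda_0\to0$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much parameter variation a mode-independent boundary controller can tolerate in a hyperbolic PDE--ODE system with Markov jumps. For an unstable scalar ODE actuated through a transport equation, we compute the optimal range of speeds over all static gain kernels, and we construct kernels that work on every smaller range.

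The usual approach to such systems is to design a backstepping controller \cite{KS} for nominal parameters and to treat the jumps as a perturbation. It was applied to stochastic input delays in \cite{KB}, to coupled hyperbolic PDEs in \cite{APK}, and with kernels produced by a neural operator (NO) in \cite{ZAY}. Lyu, Biccari and Wang \cite{LBW} carry the NO-based design over to PDE--ODE systems. They state that the closed loop is mean-square stable when the mean deviation of the parameters stays below an unquantified constant $\delta^*$. More recently, \cite{ZCYL} obtained pathwise stability for $2\times2$ systems with input delay under an explicit but conservative bound on the largest mismatch. All these conditions are sufficient ones and concern a particular controller. Since a network can be trained to produce other kernels, \cite{LBW} suggests two further questions. What is the best margin that any kernel can give, and are the backstepping kernels the right training target?

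In the deterministic literature, the robustness of given predictor and backstepping laws is studied in \cite{K08,KK,MI,MBA}. The closest result on the best achievable margin is due to Middleton and Miller \cite{MM}. They show that a real unstable pole $a$ limits the delay margin of finite-dimensional linear time-invariant controllers to $2/a$. There the delay interval starts at zero and the actuator state is not measured. Quadratic stabilization is linked to $H^\infty$ control \cite{KPZ}, and kernels built from exponentials of a Hamiltonian matrix are familiar in $H^\infty$ control with input delay \cite{MZ,T}. Our design is in that spirit. The main new point is the converse: the margin certified by a common quadratic functional cannot be exceeded, even for two constant speeds. Its proof uses the Hermite--Biehler theory of entire functions \cite{B,L}, which has served before to describe stabilizing PID gains \cite{SDB}.

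Our contributions concern linear, static, mode-independent state feedback and are the following.

\begin{itemize}
\item For a scalar ODE with growth rate $a>0$, we show that the optimal margin for $|\ln(\Lambda(t)/\Lambda_0)|$ is exactly $\ln\coth(a/(2\Lambda_0))$. The threshold is the same for two constant speeds, for all Markov chains, and for arbitrary switching (Theorems \ref{thm:design} and \ref{thm:main}).

\item Above the threshold, we exhibit irreducible two-state chains with arbitrarily small mean deviation for which every kernel fails. Hence the constant $\delta^*$ of \cite[Theorem 5.1]{LBW} cannot depend only on the plant, the modes and an upper bound on the transition rates (Corollary \ref{cor:mean} and Remark \ref{rem:mean}).

\item We obtain the same threshold when the speed is constant and the positive growth rate jumps (Theorem \ref{thm:pole}). This is a scalar case of the problem of stochastic ODE matrices left open in \cite{LBW}.

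\item For long transit times, we prove that backstepping attains asymptotically half of the optimal speed margin in the scalar case. For exponentially unstable, stabilizable single-input ODEs of any dimension, we determine the margin up to powers of the transit time (Theorem \ref{thm:compare}).
\end{itemize}

Section \ref{sec:problem} sets up the problem. Section \ref{sec:design} gives the controller and its Lyapunov analysis, and Section \ref{sec:spectral} proves the converse. Section \ref{sec:pole} treats a stochastic ODE coefficient, Section \ref{sec:compare} contains the comparison with backstepping, and Section \ref{sec:conclusions} lists open problems.

\textbf{Notation:} The norm of $L^2(0,1)$ is $\|\cdot\|$. For polynomials, $\|\cdot\|$ is the Euclidean norm of the coefficients. For transfer functions, $\|\cdot\|_\infty$ is the $H^\infty$ norm. The positive constants $c$ and $C$ may change from line to line.

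\section{Problem formulation}\label{sec:problem}

We study the cascade
\begin{equation}\label{eq:plant}
\begin{cases}
\dot X(t)=AX(t)+Bz(0,t) & t>0\\
\partial_tz(x,t)=\Lambda(t)\,\partial_xz(x,t) & x\in(0,1),\ t>0\\
z(1,t)=U(t) & t>0,
\end{cases}
\end{equation}
where $X\in\mathbb R^n$, $z$ and $U$ are scalar, and $(A,B)$ is stabilizable. The speed takes values in
\[
I_\delta=[\Lambda_0e^{-\delta},\Lambda_0e^{\delta}],\qquad \Lambda_0>0,\quad\delta>0 .
\]
Every nondegenerate compact interval of positive speeds has this form. An \emph{admissible chain} is a right-continuous Markov chain with finitely many values, a given initial value, and bounded nonnegative transition rates, which may depend on time. Constant speeds are admissible.

A \emph{static feedback} is a law
\begin{equation}\label{eq:feedback}
U(t)=\gamma X(t)+\kappa z(0,t)+\int_0^1N(x)z(x,t)\,dx,
\qquad \gamma\in\mathbb R^{1\times n},\quad\kappa\in\mathbb R,\quad N\in L^2(0,1;\mathbb R).
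\end{equation}
Put $p(t)=|X(t)|^2+\|z(\cdot,t)\|^2$. The closed loop is \emph{mean-square exponentially stable} if there are $\varsigma,\zeta>0$ such that $\mathbb E\,p(t)\le\varsigma e^{-\zeta t}p(0)$ for all initial states and all $t\ge0$.

For a constant speed, the method of characteristics shows that the closed loop generates a $C_0$-semigroup on $\mathbb R^n\times L^2(0,1)$. The domain of the generator consists of the pairs with $z\in H^1(0,1)$ that satisfy the boundary condition. Thus the resolvent is compact, and the domain depends on neither $\Lambda$ nor $A$. For piecewise constant coefficients, solutions are obtained by concatenation. We compute with initial data in this common domain, and the final estimates extend by density.

\begin{remark}\label{rem:embedding}
System \eqref{eq:plant} with $n\le2$ is contained in the class of \cite{LBW}. In their notation, take $Q=0$, $C=0$, $\Sigma^{+-}=0$, $\Sigma^{--}=0$, and let only $\Lambda^-$ jump. The subspace $w=0$ is then invariant, and on it their controller has the form \eqref{eq:feedback}, whatever kernels the network returns. The scalar case is obtained with $A=\operatorname{diag}(a,-1)$, $B=(b,0)^\top$ and $X_2=0$. Our obstructions for $n\le2$ therefore limit any theorem about that class.
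\end{remark}

For \eqref{eq:plant}, backstepping with design speed $1/D_*$ gives the predictor law \cite{KS}
\begin{equation}\label{eq:backstepping}
U=FY,\qquad Y=e^{AD_*}X+D_*\int_0^1e^{AD_*(1-x)}Bz(x)\,dx,\qquad A+BF\text{ Hurwitz}.
\end{equation}

We define $\delta_{\rm opt}$ as the supremum of those $\delta$ for which a single static feedback gives mean-square exponential stability for every admissible chain in $I_\delta$. We define $\delta_{\rm bs}$ in the same way, allowing only the laws \eqref{eq:backstepping}, with any $D_*>0$ and any stabilizing $F$.

In the \emph{scalar case} $n=1$, $A=a>0$, $B=b\ne0$, we write
\[
\mu=\frac a{\Lambda_0},\qquad \alpha=\frac a\Lambda,\qquad \alpha_1=\mu e^{-\delta},\qquad \alpha_2=\mu e^{\delta},
\]
so that $\alpha\in[\alpha_1,\alpha_2]$. The threshold condition has three equivalent forms:
\begin{equation}\label{eq:threshold}
\sinh\delta\,\sinh\mu<1
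\quad\Longleftrightarrow\quad e^{\delta}<\coth\frac\mu2
\quad\Longleftrightarrow\quad e^{\mu}<\coth\frac\delta2 .
\end{equation}

\section{Controller design and Lyapunov analysis}\label{sec:design}

In the scalar case, the backstepping kernel for the speed $\Lambda_0$ is a multiple of $e^{\mu(1-x)}$. We replace this exponential by a hyperbolic cosine and set
\begin{equation}\label{eq:gains}
N_k(x)=-k\cosh\big(\mu(1-x)\big),\qquad
\gamma_k=-\frac ab\Big(2+k\,\frac{\sinh\mu}{\mu}\Big),\qquad k>0 .
\end{equation}

\begin{theorem}\label{thm:design}
In the scalar case, assume \eqref{eq:threshold}. There is $k_0=k_0(\mu,\delta)$ such that for each $k\ge k_0$ there are $\varepsilon^*,\varsigma,\zeta>0$ with the following property. If $\kappa=0$ and $|\gamma-\gamma_k|+\|N-N_k\|\le\varepsilon^*$, then the closed loop \eqref{eq:plant}--\eqref{eq:feedback} satisfies
\begin{equation}\label{eq:pathwise}
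p(t)\le\varsigma e^{-\zeta t}p(0),\qquad t\ge0,
\end{equation}
for every initial state and every piecewise constant speed with values in $I_\delta$.
\end{theorem}

In particular, any sufficiently accurate NO approximation of \eqref{eq:gains} is stabilizing, with no restriction on the transition rates.

\subsection{Target system}
We use the time $\theta=\int_0^t\Lambda(s)\,ds$ and denote $d/d\theta$ by a prime. The function $u=X+(b/a)z$ satisfies
\begin{equation}\label{eq:u}
u_\theta=u_x+\alpha y,\qquad y=u(0),
\end{equation}
and $X'=\alpha y$. Introduce the Volterra transforms
\[
\varphi(x)=\int_0^x\cosh\big(\mu(x-\xi)\big)u(\xi)\,d\xi,\qquad
\psi(x)=\int_0^x\sinh\big(\mu(x-\xi)\big)u(\xi)\,d\xi,
\]
and the function $g(x)=\big(\cosh\mu x-\frac\alpha\mu\sinh\mu x\big)y$. As shown in Appendix \ref{app:target},
\begin{equation}\label{eq:target}
\varphi_x=u+\mu\psi,\qquad \psi_x=\mu\varphi,\qquad
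\varphi_\theta=\varphi_x-g,\qquad \psi_\theta=\psi_x-\frac{g_x+\alpha y}{\mu}.
\end{equation}

The factor $\cosh\mu-\frac\alpha\mu\sinh\mu$ equals $1$ at $\alpha/\mu=\tanh(\mu/2)$ and $-1$ at $\alpha/\mu=\coth(\mu/2)$. By \eqref{eq:threshold}, the interval $[e^{-\delta},e^\delta]$ lies strictly between these two values. Hence there is $c_1=c_1(\mu,\delta)>0$ with
\begin{equation}\label{eq:sector}
y^2-g(1)^2\ge c_1y^2\qquad\text{for all }\alpha\in[\alpha_1,\alpha_2].
\end{equation}
This is the only place where the design uses \eqref{eq:threshold}.

\subsection{Lyapunov analysis}
Let $\eta\in\{0,1\}$. We need $\eta=1$ here and $\eta=0$ in Section \ref{sec:pole}. Define
\[
Z=k\varphi(1)+\eta X,\qquad \Gamma=u(1)+Z,\qquad W=\|u\|^2+y^2+Z^2+\varphi(1)^2,
\]
and the functional
\[
V=V_0-\beta J+\frac{Z^2+\eta X^2}{k},\qquad
V_0=\int_0^1\big(u^2-\mu^2\varphi^2-\mu^2\psi^2\big)dx,\qquad
J=\int_0^1(1-x)u^2\,dx,
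\]
where
\[
\beta=\min\Big\{\frac1{4(1+\mu)^2},\ \frac{c_1}{2(1+2\alpha_2^2)}\Big\}.
\]

\begin{lemma}\label{lem:lyap}
Assume \eqref{eq:threshold}. Let $u$ solve \eqref{eq:u} with $\alpha$ piecewise constant in $[\alpha_1,\alpha_2]$, and let $X'=\alpha y$ if $\eta=1$. There are $c_0,k_0>0$, depending only on $\mu$ and $\delta$, such that for $k\ge k_0$
\begin{equation}\label{eq:coercive}
\frac{\|u\|^2}{4(1+\mu)^2}+\frac{Z^2+\eta X^2}{2k}\le V\le\|u\|^2+\frac{Z^2+\eta X^2}{k}\le C_kW
\end{equation}
with a constant $C_k$, and
\begin{equation}\label{eq:dissipation}
V'\le-c_0W+\Gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $E=\int_0^1(\varphi_x^2+\mu^2\varphi^2)\,dx$. By \eqref{eq:target},
\[
u^2-\mu^2\psi^2=\varphi_x^2-2\mu\psi\varphi_x=\varphi_x^2+2\mu^2\varphi^2-2\mu(\psi\varphi)_x ,
\]
so $V_0=E-2\mu\varphi(1)\psi(1)$. Moreover $|\psi(x)|\le\mu\|\varphi\|\le\sqrt E$, and hence $\|u\|\le(1+\mu)\sqrt E$. Therefore
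\[
V_0\ge\frac E2-2\mu^2\varphi(1)^2\ge\frac{\|u\|^2}{2(1+\mu)^2}-2\mu^2\varphi(1)^2 .
\]
Since $k\varphi(1)=Z-\eta X$, we have $2\mu^2\varphi(1)^2\le(Z^2+\eta X^2)/(2k)$ for $k\ge8\mu^2$. Together with $0\le J\le\|u\|^2$, this gives the lower bound in \eqref{eq:coercive}. The upper bounds follow from $V_0\le\|u\|^2$ and $\eta X=Z-k\varphi(1)$.

Next put $h=\mu\psi(1)-g(1)$. Then
\begin{equation}\label{eq:h}
\varphi(1)'=u(1)+h,\qquad |h|\le\mu\sinh\mu\,\|u\|+|y| .
\end{equation}
Using \eqref{eq:u} and \eqref{eq:target}, we find
\begin{align*}
V_0'&=\Big[u^2-\mu^2\varphi^2-\mu^2\psi^2\Big]_0^1
+2\int_0^1\Big(\alpha y\,(u+\mu\psi)+\mu^2\varphi g+\mu\psi g_x\Big)dx\\
&=\Big[u^2-\mu^2\varphi^2-\mu^2\psi^2+2\alpha y\varphi+2\mu\psi g\Big]_0^1\\
&=u(1)^2-h^2-\big(y^2-g(1)^2\big)-\mu^2\varphi(1)^2+2\alpha y\varphi(1).
\end{align*}
Also,
\[
\Big(\frac{Z^2+\eta X^2}{k}\Big)'=2Z\big(u(1)+h\big)+\frac{2\eta\alpha y}{k}(Z+X).
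\]
Adding these identities and completing the squares gives
\[
\Big(V_0+\frac{Z^2+\eta X^2}{k}\Big)'
=\Gamma^2-(Z-h)^2-\big(y^2-g(1)^2\big)-\mu^2\varphi(1)^2+\frac{2(1+\eta)}{k}\,\alpha yZ .
\]
Finally,
\[
J'=\|u\|^2-y^2+2\alpha y\int_0^1(1-x)u\,dx\ge\frac12\|u\|^2-(1+2\alpha_2^2)y^2 .
\]
By \eqref{eq:sector} and the choice of $\beta$,
\[
V'\le\Gamma^2-\Big((Z-h)^2+\frac{c_1}2y^2+\frac\beta2\|u\|^2+\mu^2\varphi(1)^2\Big)+\frac{2\alpha_2}{k}(y^2+Z^2).
\]
In view of \eqref{eq:h}, the expression in large parentheses is at least $2c_0W$ for some $c_0>0$ independent of $k$. The lemma follows with $k_0=\max\{8\mu^2,2\alpha_2/c_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Take $\eta=1$ and fix $k\ge k_0$. By \eqref{eq:coercive}, $V$ is equivalent to $p$. Substituting $u=X+(b/a)z$ into the definition of $\Gamma$ gives
\[
\Gamma=\frac ba\Big(U-\gamma_kX-\int_0^1N_kz\,dx\Big).
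\]
Thus $\Gamma^2\le C(\varepsilon^*)^2V$. For small $\varepsilon^*$, Lemma \ref{lem:lyap} yields $V'\le-c_0V/(2C_k)$. The functional $V$ does not depend on the mode, so it is continuous at the jumps. Since $\theta\ge\Lambda_0e^{-\delta}t$, we obtain \eqref{eq:pathwise}.
\end{proof}

\section{Spectral analysis for arbitrary gain kernels}\label{sec:spectral}

We now show that no static feedback improves on Theorem \ref{thm:design}.

\begin{theorem}\label{thm:main}
In the scalar case, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sinh\delta\,\sinh\mu<1$.
\item[(ii)] Some static feedback gives \eqref{eq:pathwise}, with the same constants, for all piecewise constant speeds in $I_\delta$.
\item[(iii)] Some static feedback gives mean-square exponential stability for every admissible chain in $I_\delta$.
\item[(iv)] Some static feedback gives exponential stability for both constant speeds $\Lambda_0e^{-\delta}$ and $\Lambda_0e^{\delta}$.
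\end{enumerate}
In particular, $\delta_{\rm opt}=\ln\coth(\mu/2)$, and the supremum is not attained.
\end{theorem}

\begin{remark}
The critical ratio of the largest to the smallest speed is $\coth^2(\mu/2)$. It is about $4.68$, $1.72$ and $1.076$ for $\mu=1,2,4$. With $r=e^{-\delta}$, condition (i) reads $\tanh(\alpha_2r/2)<r$. If the smallest speed is fixed, this holds for every value of the largest speed exactly when $\alpha_2\le2$, that is, when the longest transit time is at most $2/a$. The constant of \cite{MM} thus reappears in this limit, for a different class of controllers.
\end{remark}

\subsection{The characteristic function}
In this subsection $n$ is arbitrary and $\Lambda$ is constant. Put
\[
M(\sigma)=1-\kappa e^{-\sigma}-\int_0^1N(x)e^{-\sigma(1-x)}dx .
\]
An eigenvector for the eigenvalue $\Lambda\sigma$ has $z(x)=e^{\sigma x}z(0)$, where
\[
(\Lambda\sigma I-A)X=Bz(0),\qquad M(\sigma)z(0)=e^{-\sigma}\gamma X .
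\]
Hence $\Lambda\sigma$ is an eigenvalue if and only if $\sigma$ is a zero of
\begin{equation}\label{eq:chi}
\chi(\sigma)=P(\Lambda\sigma)M(\sigma)-q(\Lambda\sigma)e^{-\sigma},
\end{equation}
where $P(s)=\det(sI-A)$ and $q(s)=\gamma\operatorname{adj}(sI-A)B$. If the closed loop is exponentially stable, all zeros lie in a half-plane $\Re\sigma\le\xi_0$ with $\xi_0<0$. The function $M$ does not depend on $\Lambda$, so it can be eliminated between two speeds.

We use the following classical theorem; see \cite[Section 7.8]{B} or \cite[Chapter VII]{L}. \emph{Let $H$ be an entire function of exponential type with no zeros in $\Re\sigma>0$, and suppose that}
\begin{equation}\label{eq:indicator}
\limsup_{r\to+\infty}\frac{\ln|H(-r)|}{r}\le\limsup_{r\to+\infty}\frac{\ln|H(r)|}{r}.
\end{equation}
\emph{Then $|H(-\bar\sigma)|\le|H(\sigma)|$ for $\Re\sigma>0$.}

\begin{lemma}\label{lem:HB}
Suppose that $\chi$ has no zeros with $\Re\sigma>\xi_0$, and put $H(\sigma)=e^{\sigma/2}\chi(\sigma)$. Then $H>0$ on $(\xi_0,\infty)$, and the following hold.
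\begin{enumerate}
\item[(a)] If $\xi_1<\xi_2$, $\xi_1+\xi_2\ge2\xi_0$ and $\omega\in\mathbb R$, then $|H(\xi_1+i\omega)|\le|H(\xi_2+i\omega)|$. The inequality is strict if $\omega=0$ and $\xi_1+\xi_2>2\xi_0$.
\item[(b)] Let $\xi_0\le0$ and $0<\vartheta<\pi/2$. Then $|H|$ is nondecreasing along every segment in the sector $|\arg\sigma|\le\vartheta$ whose direction $d$ satisfies $|\arg d|\le\pi/2-\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|M(\sigma)|\le C\max\{1,e^{-\Re\sigma}\}$, and $M(r)\to1$ as $r\to+\infty$. So $H$ is of exponential type, is real on the real axis, and satisfies
\[
H(r)\sim(\Lambda r)^ne^{r/2},\qquad |H(-r)|\le Cr^ne^{r/2}\qquad(r\to+\infty).
\]
This gives the positivity. It also shows that every real translate of $H$ satisfies \eqref{eq:indicator}. Applying the quoted theorem to $H(\cdot+(\xi_1+\xi_2)/2)$ proves the inequality in (a).

In particular, $H$ is nondecreasing on $[\xi_0,\infty)$. Being analytic and nonconstant, it is strictly increasing there. If $\xi_1+\xi_2>2\xi_0$, the point $\xi_3=\max\{\xi_1,2\xi_0-\xi_1\}$ lies in $[\xi_0,\xi_2)$, so $|H(\xi_1)|\le H(\xi_3)<H(\xi_2)$.

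For (b), the function $R=\partial_\sigma H/H$ is analytic in $\Re\sigma>0$, real on the positive axis, and not identically zero. By (a), $\Re R\ge0$, and then $\Re R>0$ by the minimum principle. Such a positive real function satisfies $|\arg R(\sigma)|\le|\arg\sigma|$, by the Schwarz--Pick lemma at the points $\sigma$ and $|\sigma|$. The derivative of $\ln|H|$ in the direction $d$ is $\Re(Rd)$, which is therefore nonnegative.
\end{proof}

\subsection{Two constant speeds}
In the scalar case we divide \eqref{eq:chi} by $\Lambda$, which does not affect Lemma \ref{lem:HB}, and obtain
\begin{equation}\label{eq:chiscalar}
\chi_\alpha(\sigma)=(\sigma-\alpha)M(\sigma)-\tilde\gamma\alpha e^{-\sigma},\qquad\tilde\gamma=\gamma b/a .
\end{equation}

\begin{lemma}\label{lem:two}
Let $0\le\xi_0<\mu/2$. If $\chi_{\alpha_1}$ and $\chi_{\alpha_2}$ have no zeros with $\Re\sigma>\xi_0$, then
\begin{equation}\label{eq:two}
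\Big(1-\frac{2\xi_0}{\mu}\Big)e^{\mu-\xi_0}\le\coth\frac\delta2 .
\end{equation}
If they have no zeros with $\Re\sigma>-\varepsilon$ for some $\varepsilon>0$, then $e^\mu<\coth(\delta/2)$.
\end{lemma}

\begin{proof}
Eliminating $M$ gives, with $G=-\tilde\gamma(\alpha_2-\alpha_1)$,
\begin{equation}\label{eq:elim}
(\alpha_2-\sigma)\chi_{\alpha_1}(\sigma)+(\sigma-\alpha_1)\chi_{\alpha_2}(\sigma)=G\sigma e^{-\sigma}.
\end{equation}
At $\sigma=\mu$ both terms on the left are positive, so $G>0$. Because $\mu$ is the geometric mean of $\alpha_1$ and $\alpha_2$,
\begin{equation}\label{eq:ratio}
\frac{\alpha_2+\mu}{\alpha_2-\mu}=\frac{\mu+\alpha_1}{\mu-\alpha_1}=\coth\frac\delta2 .
\end{equation}
Put $\nu=\mu-2\xi_0\in(0,\mu]$. Lemma \ref{lem:HB}(a) gives $|\chi_{\alpha_j}(-\nu)|\le e^{(\mu+\nu)/2}\chi_{\alpha_j}(\mu)$ for $j=1,2$. We use \eqref{eq:elim} at $\sigma=-\nu$, then \eqref{eq:ratio}, and then \eqref{eq:elim} at $\sigma=\mu$:
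\begin{align*}
G\nu e^{\nu}
&\le(\alpha_2+\nu)|\chi_{\alpha_1}(-\nu)|+(\nu+\alpha_1)|\chi_{\alpha_2}(-\nu)|\\
&\le e^{(\mu+\nu)/2}\Big((\alpha_2+\mu)\chi_{\alpha_1}(\mu)+(\mu+\alpha_1)\chi_{\alpha_2}(\mu)\Big)\\
&=e^{(\mu+\nu)/2}\coth\frac\delta2\cdot G\mu e^{-\mu}.
\end{align*}
This is \eqref{eq:two}. Under the last hypothesis of the lemma we take $\nu=\mu$, and the second inequality is strict by Lemma \ref{lem:HB}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:design} shows that (i) implies (ii). The paths of an admissible chain are almost surely piecewise constant, so (ii) implies (iii). Constant speeds are admissible, so (iii) implies (iv). Finally, (iv) implies (i) by Lemma \ref{lem:two} and \eqref{eq:threshold}.
\end{proof}

\subsection{Chains with small mean deviation}
The obstruction persists for irreducible chains, even if the kernels are designed for the given chain.

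\begin{corollary}\label{cor:mean}
In the scalar case, assume $\sinh\delta\,\sinh\mu>1$. There is $\tau_0>0$ with the following property. Let $\Lambda(t)$ be a homogeneous chain on $\{\Lambda_0e^{-\delta},\Lambda_0e^\delta\}$ with both transition rates in $(0,\tau_0]$, started in either mode. Then for every static feedback there are an initial state and $c>0$ such that $\mathbb E\,p(t)\ge ce^{\tau_0t}$ for all large $t$.
\end{corollary}

\begin{proof}
Choose $\xi_0\in(0,\mu/2)$ for which \eqref{eq:two} fails, and put $\tau_0=\Lambda_0e^{-\delta}\xi_0$. Fix a static feedback. By Lemma \ref{lem:two}, one of the two modes, which we call unstable, has an eigenvalue $s$ with $\Re s>\tau_0$. Since the resolvent is compact, there is a nonzero bounded complex linear functional $\Phi$ that is multiplied by $e^{st}$ along the flow of this mode. Choose a real initial state $\Psi_0$ with $\Phi(\Psi_0)\ne0$.

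By strong continuity, there is $t_0>0$ such that $|\Phi|\ge|\Phi(\Psi_0)|/2$ up to time $t_0$ along the trajectory of the other mode from $\Psi_0$. The chain starts in the unstable mode, or first enters it before $t_0$, with positive probability. It then stays there until time $t\ge t_0$ with conditional probability at least $e^{-\tau_0t}$. On this event $p(t)\ge ce^{2\tau_0t}$, which proves the claim.
\end{proof}

\begin{remark}\label{rem:mean}
Regard the initial mode as the nominal one. Let $\tau\le\tau_0$ be the rate of leaving it and $\tau_0$ the rate of return. Then
\[
\sup_{t\ge0}\mathbb E\,|\Lambda(t)-\Lambda(0)|\le2\Lambda_0\sinh\delta\;\frac{\tau}{\tau+\tau_0},
\]
which tends to zero with $\tau$. By Remark \ref{rem:embedding}, \cite[Theorem 5.1]{LBW} therefore cannot hold with a constant $\delta^*$ determined by the plant, the modes and an upper bound on the rates, and no change of kernels repairs this. The argument there averages the mismatch separately from the Lyapunov functional, although the two are correlated.
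\end{remark}

\section{Extension to a stochastic ODE coefficient}\label{sec:pole}

We now keep the speed constant and let the growth rate jump:
\begin{equation}\label{eq:plantpole}
\dot X=a(t)X+bz(0,t),\qquad\partial_tz=\Lambda_0\partial_xz,\qquad z(1,t)=U(t).
\end{equation}

\begin{theorem}\label{thm:pole}
Let $a_0>0$, $b\ne0$, $\delta>0$ and $\mu=a_0/\Lambda_0$. If $\sinh\delta\,\sinh\mu<1$, some static feedback gives \eqref{eq:pathwise} for \eqref{eq:plantpole}, with the same constants, for all piecewise constant $a(t)\in[a_0e^{-\delta},a_0e^\delta]$. Otherwise, no static feedback gives exponential stability for both constant values $a_0e^{\pm\delta}$.
\end{theorem}

\begin{proof}
Put $\theta=\Lambda_0t$, $\alpha=a/\Lambda_0$, $\alpha_1=\mu e^{-\delta}$ and $\alpha_2=\mu e^\delta$. After rescaling $z$ and $U$, the system is $X'=\alpha X+z(0)$, $z_\theta=z_x$.

Assume \eqref{eq:threshold}. The function $u(x)=X+\int_0^xz(\xi)\,d\xi$ solves \eqref{eq:u}. We apply Lemma \ref{lem:lyap} with $\eta=0$ and a fixed $k\ge k_0$. Here
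\[
\Gamma=\Big(1+k\frac{\sinh\mu}{\mu}\Big)X+\int_0^1\Big(1+k\frac{\sinh(\mu(1-x))}{\mu}\Big)z(x)\,dx,
\]
so $U=-(k+\ell)\Gamma$ is a static feedback for every $\ell>0$. By $u(1)'=U+\alpha y$ and \eqref{eq:h},
\[
\Gamma'=-\ell\,\Gamma+\alpha y+k(h-Z),\qquad\big(\alpha y+k(h-Z)\big)^2\le CW,
\]
with $C$ independent of $\ell$. For large $\ell$, it follows that
\[
(V+\Gamma^2)'\le-\Big(c_0-\frac C\ell\Big)W-(\ell-1)\Gamma^2\le-c\,(V+\Gamma^2).
\]
Initially $V+\Gamma^2\le Cp(0)$. Hence $Z^2$, $\Gamma^2$ and $U^2$ are bounded by $Ce^{-c\theta}p(0)$. The same bound follows for $\|z\|^2$ by transport, and for $X^2$ because $X=\Gamma-Z-\int_0^1z\,dx$.

Conversely, suppose that both extreme values are stabilized. The characteristic functions are now $\chi_\alpha=(\sigma-\alpha)M-\gamma e^{-\sigma}$. They satisfy \eqref{eq:elim} with right-hand side $Ge^{-\sigma}$, where $G=-\gamma(\alpha_2-\alpha_1)$. Evaluation at $\sigma=\mu$ gives $G>0$. The computation in Lemma \ref{lem:two} with $\nu=\mu$ then gives $Ge^{\mu}<e^\mu\coth(\delta/2)\,Ge^{-\mu}$, which is \eqref{eq:threshold}.
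\end{proof}

\section{Comparison with the backstepping design}\label{sec:compare}

We return to \eqref{eq:plant} and consider long transit times.

\begin{theorem}\label{thm:compare}
\textup{(a)} In the scalar case, as $\mu\to\infty$,
\[
\delta_{\rm bs}=(1+o(1))e^{-\mu},\qquad\delta_{\rm opt}=(2+o(1))e^{-\mu}.
\]
\textup{(b)} Let $n\ge1$, let $(A,B)$ be stabilizable, and suppose that the largest real part $a$ of an eigenvalue of $A$ is positive. There are $c,C>0$, depending only on $(A,B)$, such that for all sufficiently large $D=1/\Lambda_0$,
\[
c\,D^{1-n}e^{-aD}\le\delta_{\rm bs}\le\delta_{\rm opt}\le C\,D^{2n-1}e^{-aD}.
\]
\end{theorem}

\begin{proof}
The expansion of $\delta_{\rm opt}$ in (a) follows from Theorem \ref{thm:main}. We prove the remaining bounds in three steps.

\emph{Step 1: lower bounds for $\delta_{\rm bs}$.} This is a small-gain argument of the kind used in \cite{KK}. Take \eqref{eq:backstepping} with $D_*=D$, and use the time $\theta=D\int_0^t\Lambda(s)\,ds$. Put $v=AX+Bz(0)$ and $\Delta=\Lambda_0/\Lambda-1$, so that $|\Delta|\le e^\delta-1$. Then
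\[
X'=AX+Bz(0)+\Delta v,\qquad Dz_\theta=z_x,\qquad Y'=(A+BF)Y+e^{AD}\Delta v .
\]
Regard $\Delta v$ as an input. For zero initial data, with all signals extended by zero to $\theta<0$,
\[
z(0,\theta)=FY(\theta-D),\qquad X(\theta)=Y(\theta-D)+\int_0^De^{Ar}(\Delta v)(\theta-r)\,dr .
\]
Thus $v$ is the sum of its nominal free response and the output of the causal system
\[
T(s)=(A+BF)(sI-A-BF)^{-1}e^{(A-sI)D}+A\int_0^De^{(A-sI)r}dr
\]
driven by $\Delta v$. The impulse response of $T$ decays exponentially. If $(e^\delta-1)\|T\|_\infty<1$, the same inequality therefore holds for $T(\cdot-\zeta)$ with small $\zeta>0$. Plancherel's theorem, applied to the input truncated at any finite time, gives $\int_0^\infty e^{2\zeta\theta}|v|^2d\theta\le C_Dp(0)$ for a constant $C_D$. The equation for $Y$ yields exponential decay of $Y$, and hence of $U$, $z$ and $X$, uniformly in the switching. So
\[
\delta_{\rm bs}\ge\ln\big(1+1/\|T\|_\infty\big).
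\]
For fixed $F$ and $D\ge1$ we have $\|T\|_\infty\le CD^{n-1}e^{aD}$, which gives the lower bound in (b).

In the scalar case put $\sigma=sD$ and $f=-(a+bF)D>0$. Then
\[
T=\frac{\mu}{\sigma-\mu}-\frac{(f+\mu)\,\sigma\,e^{\mu-\sigma}}{(\sigma+f)(\sigma-\mu)} .
\]
On the imaginary axis, $|(\sigma+f)(\sigma-\mu)|\ge(f+\mu)|\sigma|$. Hence $\|T\|_\infty\le1+e^\mu$, which gives the lower bound in (a).

\emph{Step 2: upper bound for $\delta_{\rm bs}$ in (a).} Suppose that a law \eqref{eq:backstepping} works for every admissible chain in $I_\delta$. Put $m=aD_*$ and $f=-(a+bF)D_*>0$. In \eqref{eq:chiscalar} we have
\[
M(\sigma)=1+(m+f)\frac{1-e^{m-\sigma}}{\sigma-m},\qquad\tilde\gamma=-(m+f)\frac{e^m}{m},
\]
and therefore
\begin{equation}\label{eq:chibs}
(\sigma-m)\chi_\alpha(\sigma)=(\sigma-\alpha)(\sigma+f)+(m+f)\,\epsilon_\alpha\,\sigma e^{-\sigma},\qquad
\epsilon_\alpha=e^m\,\frac{\alpha-m}{m}.
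\end{equation}
Lemma \ref{lem:HB} applies with $\xi_0=0$ for every $\alpha\in[\alpha_1,\alpha_2]$. It gives $|\chi_\mu(-\mu)|\le e^\mu\chi_\mu(\mu)=(m+f)\mu e^m/m$. Inserting this in \eqref{eq:chibs} at $\sigma=-\mu$, we get
\[
|\mu-m|\,e^\mu\le\mu+m+\frac{2me^{-m}|f-\mu|}{m+f}\le3(\mu+m).
\]
Thus $m-\mu\to0$ as $\mu\to\infty$. By Theorem \ref{thm:main}, also $\alpha_j-\mu\to0$ for $j=1,2$. These limits, and those below, are uniform over the laws under consideration.

Let $\alpha\in\{\alpha_1,\alpha_2\}$, $\xi=\mu^{1/4}$, $\omega=\sqrt{m(f+1)}$ and $\sigma_\pm=\pm\xi+i\omega$. Since $\xi/\omega\to0$,
\[
|\sigma_\pm|\sim\omega,\qquad|\sigma_\pm-\alpha|\sim|\sigma_\pm-m|\sim|i\omega+m|,\qquad|\sigma_\pm+f|\sim|i\omega+f+1| .
\]
The choice of $\omega$ gives $|i\omega+m|\,|i\omega+f+1|=\omega(m+f+1)\sim\omega(m+f)$. By Lemma \ref{lem:HB}(a), $e^{-\xi}|\chi_\alpha(\sigma_-)|\le|\chi_\alpha(\sigma_+)|$. Substituting \eqref{eq:chibs} and dividing by $\omega(m+f)$, we obtain
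\[
|\epsilon_\alpha|-(1+o(1))e^{-\xi}\le(1+o(1))\big(1+|\epsilon_\alpha|e^{-\xi}\big).
\]
Hence $|\epsilon_\alpha|\le1+o(1)$ at both endpoints. It follows that
\[
2\mu\sinh\delta=\alpha_2-\alpha_1\le(2+o(1))me^{-m}=(2+o(1))\mu e^{-\mu},
\]
which completes the proof of (a).

\emph{Step 3: upper bound for $\delta_{\rm opt}$ in (b).} Let $\lambda$ be an eigenvalue of $A$ with $\Re\lambda=a$. Fix $\vartheta\in(0,\pi/2)$ with $\tan\vartheta\ge2|\Im\lambda|/a$, and put $c_2=\cos\vartheta/|\lambda|$. Let $D\ge\max\{1,4/a,c_2\}$, and suppose that a static feedback works for every admissible chain in $I_\delta$. Set
\[
\rho=\min\{\delta,c_2/D\},\qquad D_1=D,\qquad D_2=(1+\rho)D,\qquad r=\frac1{1+\rho}\in[1/2,1).
\]
Both speeds $1/D_j$ lie in $I_\delta$. Let $H_j$ be the corresponding functions of Lemma \ref{lem:HB}, which applies with $\xi_0=0$. Since $P(\lambda)=0$,
\[
0<|H_j(\lambda D_j)|=|q(\lambda)|e^{-aD_j/2}\le C\|q\|e^{-aD/2}.
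\]
In particular, $q\ne0$.

For $\xi\in[1,2]$ put $\sigma_\xi=\lambda D-\xi$. The segment from $\sigma_\xi$ to $\lambda D_j$ lies in the sector $|\arg\sigma|\le\vartheta$. Its direction is $\xi$ or $\xi+\lambda\rho D$, and $|\lambda\rho D|\le\cos\vartheta$, so Lemma \ref{lem:HB}(b) applies. Using also part (a) and the fact that $H_j$ is real on the real axis, we get
\[
|H_j(-\sigma_\xi)|\le|H_j(\sigma_\xi)|\le C\|q\|e^{-aD/2}.
\]
Eliminating $M$ between the two characteristic functions gives
\[
P(\sigma/D_1)H_2(\sigma)-P(\sigma/D_2)H_1(\sigma)=e^{-\sigma/2}L(\sigma/D),\qquad L(s)=P(rs)q(s)-P(s)q(rs).
\]
At $\sigma=-\sigma_\xi$ this yields
\[
|L(-\lambda+\xi/D)|\le C\|q\|e^{-aD}\qquad\text{for all }\xi\in[1,2].
\]
The polynomial $\xi\mapsto L(-\lambda+\xi/D)$ has degree at most $2n-1$, so its coefficients obey the same bound with another constant. Undoing the affine substitution, we find
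\begin{equation}\label{eq:Lupper}
\|L\|\le CD^{2n-1}e^{-aD}\|q\| .
\end{equation}

On the other hand, $L/(1-r)$ is linear in $q$ and polynomial in $r$, with value $sP^2\,\partial_s(q/P)$ at $r=1$. If it vanishes for some $r\in[1/2,1]$, then $q/P$ is constant or invariant under a nontrivial dilation. Since $\deg q<n$, this function vanishes at infinity, and so $q=0$. By compactness, $\|L\|\ge c(1-r)\|q\|\ge c\rho\|q\|/2$.

Combining this with \eqref{eq:Lupper} gives $\rho\le CD^{2n-1}e^{-aD}$. For large $D$ the right-hand side is smaller than $c_2/D$. Then $\rho=\delta$, and (b) follows.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

For an unstable scalar ODE driven through a transport equation, the optimal speed margin of static mode-independent linear feedback is $\ln\coth(a/(2\Lambda_0))$. No choice of learned kernels can exceed it. For long transit times, training on the kernels \eqref{eq:gains} in place of the backstepping kernels asymptotically doubles the achievable margin, provided the approximation is accurate enough.

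The bounds concern the class \eqref{eq:feedback}. Adaptive controllers, for instance, can handle any unknown constant transit time with a known upper bound \cite{BK}. Within the static class, we do not know the exact margin for $n\ge2$, including the neutrally stable oscillator simulated in \cite{LBW}. Other open cases are simultaneous jumps of $a$ and $\Lambda$, and a single prescribed chain with fast transitions. It also remains to determine the effect of nonzero couplings to counter-propagating states, which give a static controller additional memory.

\appendix
\section{Derivation of the target system}\label{app:target}

The first two identities in \eqref{eq:target} follow by differentiating the definitions of $\varphi$ and $\psi$. For the other two, we insert \eqref{eq:u} and integrate by parts:
\begin{align*}
\varphi_\theta(x)&=\int_0^x\cosh\big(\mu(x-\xi)\big)\big(u_\xi+\alpha y\big)d\xi
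=u(x)+\mu\psi(x)-y\cosh\mu x+\frac{\alpha y}{\mu}\sinh\mu x,\\
\psi_\theta(x)&=\int_0^x\sinh\big(\mu(x-\xi)\big)\big(u_\xi+\alpha y\big)d\xi
=\mu\varphi(x)-y\sinh\mu x+\frac{\alpha y}{\mu}\big(\cosh\mu x-1\big).
\end{align*}
Since $g_x=(\mu\sinh\mu x-\alpha\cosh\mu x)y$, the right-hand sides are $\varphi_x-g$ and $\psi_x-(g_x+\alpha y)/\mu$.

\end{document}
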